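# Higher integrability of best $k$-convex interpolants

Claude

*Autonomous unpublished manuscript*

Among the functions with nonnegative $k$th derivative which interpolate given data, consider the one minimizing the $L^p$ norm of that derivative. We ask how large its $k$th derivative can be in other norms. Let $k\ge2$, $1<p<\infty$ and $p\le q,r\le\infty$. We show that the $L^r$ norm is controlled by the sum of the $L^p$ and $L^q$ norms for any competing interpolant, uniformly over all finite meshes in $\mathbb R$, if and only if $r\le p+(1-p/q)/(k-1)$. In particular, the supremum norm bound conjectured by de Boor and proved by Shadrin fails under the shape constraint, and for the classical convex interpolant an $L^3$ bound takes its place. A bounded local mesh ratio restores the supremum norm bound when $k=2$, but not when $k\ge3$. The main tool is a sum rule for B-spline collocation determinants.

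*AMS Subject Classifications:* Primary 41A15, 41A29; Secondary 90C25, 65D07.

*Key words:* Constrained interpolation, partially finite convex programming, B-splines, de Boor's conjecture, total positivity.

## 1. Introduction

Suppose that $k\ge2$, $n>k$ and $1<p<\infty$, and that $t_1<\dots<t_n$ are real numbers, called *knots*. Unless otherwise indicated, integrals and norms are taken over $[t_1,t_n]$. Given a function $f_0$ in the Sobolev space $L^k_p$ with $g:=f_0^{(k)}\ge0$, the constrained interpolation problem is

$$
\begin{array}{lll}
(\mathrm{CI})&\inf&\|f^{(k)}\|_p\\
&\text{subject to}&f(t_i)=f_0(t_i),\quad i=1,\dots,n,\\
&&f^{(k)}\ge0,\quad f\in L^k_p .
\end{array}
$$

Put $N:=n-k$, and let $S$ be the span of the B-splines

$$B_i(t):=(t_{i+k}-t_i)\,[t_i,\dots,t_{i+k}](\cdot-t)_+^{k-1},\qquad i=1,\dots,N .$$

In terms of $x=f^{(k)}$, (CI) is the moment problem

$$
\begin{array}{lll}
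(\mathrm{MP})&\inf&\|x\|_p\\
&\text{subject to}&\int (x-g)u=0\quad\text{for all }u\in S,\\
&&x\ge0,\quad x\in L^p ,
\end{array}
$$

which has a unique solution $\bar x$. Borwein and Lewis (1992, Example 7.7 and Theorem 7.15) treat (MP) as a partially finite convex program. Their constraint qualification asks for a feasible function which is positive almost everywhere, and when it holds,

$$\bar x=(s^+)^{1/(p-1)}\quad\text{for some }s\in S. \tag{1.1}$$

Conversely, by convexity, any feasible function of this form is optimal.

For $k=1$ they observe that the optimal interpolant is piecewise linear, whatever the value of $p$. The interpolant which is best in one norm is then best in all of them. Our question is how much of this remains for $k\ge2$: *in which other norms is $\bar x$ controlled by $g$, independently of the mesh?*

Without the constraint $x\ge0$, and with $p=2$, the solution is the orthogonal projection of $g$ onto a spline space. De Boor (1973) conjectured that such projections are bounded on $L^\infty$ by a constant depending only on $k$, and Shadrin (2001) proved this. With the constraint the answer is as follows.

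**Theorem 1.1.** *Let $k\ge2$, $1<p<\infty$ and $p\le q\le\infty$, and set*

$$r^*:=p+\frac{1-p/q}{k-1}.$$

(i) *There is a constant $C=C(k,p,q)$ such that, for every finite mesh and every $0\le g\in L^q$,*

$$\int\bar x^{\,r^*}\le C\,\|g\|_p^{\,r^*-1/(k-1)}\,\|g\|_q^{1/(k-1)}. \tag{1.2}$$

*Consequently, for $p\le r\le r^*$,*

$$\|\bar x\|_r\le C(\|g\|_p+\|g\|_q). \tag{1.3}$$

(ii) *If $r^*<r\le\infty$, no constant makes* (1.3) *valid for all meshes in $\mathbb R$. This is so even for $n=k+3$ and data satisfying the constraint qualification.*

Taking $q=\infty$ and using Hölder's inequality, we see that for $p\le r<\infty$ the estimate

$$\int\bar x^{\,r}\le C\,\|g\|_\infty^{r-p}\int g^p \tag{1.4}$$

holds for all meshes exactly when $r\le p+1/(k-1)$. Since (1.4) is invariant under dilation, the same is true for meshes in $[0,1]$. In the classical case $k=p=2$ we obtain $\int\bar x^3\le C\|g\|_\infty\int g^2$, and $3$ is the largest possible exponent. Our sharpness claims concern (1.3) and (1.4); we make none for the weaker inequality $\|\bar x\|_r\le C\|g\|_\infty$ on $[0,1]$.

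Earlier work on (CI) includes the characterization of the solution (Hornung, 1980; Micchelli, Smith, Swetits and Ward, 1985), well-posedness (Dontchev and Kalchev, 1989) and computation (Irvine, Marin and Smith, 1986; Dontchev, Qi and Qi, 2001). The closest uniform estimate we know under a shape constraint is due to Lebair and Shen (2015). They deduce from Shadrin's theorem a supremum norm bound for $k$-convex least squares fits by splines of order $k$ with quasi-uniform knots. Their feasible set is polyhedral, and their result does not apply to (CI). We have not found the present question in the literature, and our proof does not use Shadrin's theorem.

The difficulty is that $\bar x$ may have tall narrow spikes. To estimate a spike we test the constraints of (MP) against a spline which is positive near the spike and small relative to $s$ elsewhere. For polynomials one would construct such a function by dividing out zeros, an operation not available for splines. Sections 2 and 3 develop a substitute. The two parts of Theorem 1.1 are proved in Sections 4 and 5, and the final section deals with regular meshes.

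The letters $C$ and $c$ denote positive constants which may change from line to line. Unless otherwise stated they depend only on $k$, $p$ and $q$.

## 2. Oscillating splines

In this section we study splines having as many zeros as their support allows. We begin by recording the classical facts we need.

**Theorem 2.1.** (i) *For $z_a<\dots<z_b$, the determinant $\det[B_i(z_j)]_{i,j=a}^b$ is nonnegative, and it is positive if and only if $t_j<z_j<t_{j+k}$ for each $j$. This remains true if points other than knots are repeated up to $k$ times, repetitions being interpreted as successive derivatives.*

(ii) *If $\Delta$ is a knot interval in the support of $B_j$, then the coefficient of $B_j$ in a spline $u$ is the polar form of the polynomial $u|_\Delta$, evaluated at $(t_{j+1},\dots,t_{j+k-1})$.*

(iii) *A spline has no more sign changes than its sequence of B-spline coefficients.*

**Proof.** Part (i) is the Schoenberg–Whitney theorem in its osculatory form. For this and (iii) see Schumaker (1981, Chapter 4), and for (ii) see Ramshaw (1989). □

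Here the polar form of a polynomial $P$ of degree less than $k$ is the symmetric multiaffine function of $k-1$ variables which agrees with $P$ on the diagonal.

**Definition 2.2.** A nonzero spline $T=\sum_{i=a}^bc_iB_i$ is *oscillating* if it vanishes at points $z_a<\dots<z_{b-1}$, none of them a knot, with $t_{j+1}<z_j<t_{j+k}$ for each $j$. We call these points its *zeros*, denote the set of them by $Z(T)$, and write $(\alpha,\beta):=(t_a,t_{b+k})$. An *arch* of $T$ is a component of $\{T\ne0\}$.

**Lemma 2.3.** (i) *An oscillating $T$ is a multiple of the collocation determinant of $B_a,\dots,B_b$ at $(z_a,\dots,z_{b-1},t)$. Its coefficients $c_a,\dots,c_b$ are nonzero and alternate in sign. In $(\alpha,\beta)$ it vanishes only on $Z(T)$, where $T'\ne0$. Each arch contains at most $k-1$ knots.*

(ii) *Let $Y$ be a set of $m-1$ points, none a knot. Suppose $T\neq0$ is, up to a factor, the only combination of $m$ given consecutive B-splines which vanishes on $Y$. Then $T$ is oscillating and $Z(T)\subset Y$.*

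**Proof.** (i) By Theorem 2.1(i), all maximal minors of $[B_i(z_j)]$ are positive. This gives the first two assertions. Put $z_{a-1}:=\alpha$ and $z_b:=\beta$. Since $(z_{j-1},z_j)\subset(t_j,t_{j+k})$, the condition of Theorem 2.1(i) holds when any point of $(\alpha,\beta)$, possibly a repeated one, is adjoined to $Z(T)$. The remaining assertions follow.

(ii) Number the B-splines $1,\dots,m$ and the points $y_1<\dots<y_{m-1}$. The coefficient $c_i$ is nonzero exactly when the minor omitting $B_i$ is nonzero. This requires $t_j<y_j<t_{j+k}$ for $j<i$, and $t_{j+1}<y_j<t_{j+k+1}$ for $j\ge i$. If $c_a$ and $c_b$ are the first and last nonzero coefficients, then both conditions hold for $a\le j<b$. □

We now regard the knots as variables too. For $\xi=(t_1,\dots,t_n,z_1,\dots,z_N)$ with $z_1<\dots<z_N$, define

$$V(\xi):=\det\big[\,1,\ t_l,\ \dots,\ t_l^{k-1},\ (t_l-z_1)_+^{k-1},\ \dots,\ (t_l-z_N)_+^{k-1}\,\big]_{l=1}^n .$$

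Taking $k$th divided differences of the rows shows that $V$ equals $\det[B_i(z_j)]$ times a positive factor depending only on the knots.

The next proof combines two known devices. One is the interpretation of this determinant as a volume of interlacing arrays (Olshanski, 2013). The other is differentiation of a Möbius symmetry, as in the Ward identities of conformal field theory.

**Theorem 2.4** (Sum rule). *Suppose $V(\xi)>0$ and no $z_j$ is a knot. Fix a coordinate $\xi_i$, and for $j\ne i$ put $w_j:=\partial_i\partial_j\log V$ and $d_j:=\xi_j-\xi_i$. Then each $w_j\ge0$, and*

$$\sum_{j\ne i}w_j=-\partial_i^2\log V,\qquad \sum_{j\ne i}w_jd_j=-\partial_i\log V,\qquad \sum_{j\ne i}w_jd_j^2=k-1. \tag{2.1}$$

**Proof.** Note that $V$ is a polynomial near $\xi$. Subtract consecutive rows, expand along the first column, and write each difference as an integral. Up to a positive constant, this expresses $V$ as the integral of the analogous determinant of order $k-1$ over all knot sequences $y$ with $t_l<y_l<t_{l+1}$. The determinant of order $1$ is the indicator function of the condition that $z$ interlaces the knots.

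Hence $V$ is a constant times the volume of the set of arrays $(y^1,\dots,y^{k-1})$ for which each row of $t,y^1,\dots,y^{k-1},z$ interlaces the preceding one. The interlacing inequalities are preserved by coordinatewise maxima and minima. Their indicator function $F$, as a function of all the rows, therefore satisfies

$$F(\eta\vee\eta')F(\eta\wedge\eta')\ge F(\eta)F(\eta').$$

This inequality persists when some variables are integrated out (Karlin and Rinott, 1980, Proposition 3.2). Thus $\log V$ is supermodular near $\xi$, and $w_j\ge0$.

Now let $\phi(t)=(at+b)/(ct+d)$, with $ad-bc=1$, be close to the identity. Then

$$\phi(t)-\phi(z)=(t-z)\sqrt{\phi'(t)\phi'(z)},\qquad \phi(t)^m=\phi'(t)^{(k-1)/2}(at+b)^m(ct+d)^{k-1-m}.$$

The change of basis from $t^m$ to $(at+b)^m(ct+d)^{k-1-m}$, $0\le m<k$, has determinant $1$. Applying $\phi$ to every coordinate, we obtain

$$V(\phi(\xi))=V(\xi)\prod_j\phi'(\xi_j)^{(k-1)/2}.$$

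The infinitesimal generators of these maps are the polynomials $Q$ of degree at most two. For each such $Q$, therefore,

$$\sum_jQ(\xi_j)\,\partial_j\log V=\tfrac12(k-1)\sum_jQ'(\xi_j).$$

Differentiating with respect to $\xi_i$ gives

$$Q'(\xi_i)\,\partial_i\log V+\sum_jQ(\xi_j)\,\partial_i\partial_j\log V=\tfrac12(k-1)Q''.$$

At the given point, the choices $Q(t)=1$, $t-\xi_i$ and $(t-\xi_i)^2$ yield (2.1). □

Our first consequence extends Laguerre's inequality for polynomials with real zeros. For a single B-spline it goes back to Curry and Schoenberg (1966).

**Corollary 2.5.** *If $T$ is oscillating, then $|T|^{1/(k-1)}$ is concave on each arch.*

**Proof.** Let $h:=\log|T|$. Apply Theorem 2.4 to the knots $t_a,\dots,t_{b+k}$, taking the argument of $T$ as $\xi_i$. The Cauchy–Schwarz inequality gives $(h')^2\le-(k-1)h''$ away from the knots, which is concavity there. For $k\ge3$ this suffices, since $T$ is $C^1$. For $k=2$, $|T|$ is a hat function on each arch. □

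## 3. Moving the zeros

We next determine how an oscillating spline changes when one of its zeros is displaced. Fix an oscillating $T=\sum_{i=a}^bc_iB_i$ and $z\in Z(T)$, and let $Y:=Z(T)\setminus\{z\}$. Let $D(\sigma,\tau)$ be the collocation determinant of $B_a,\dots,B_b$ at $(Y,\sigma,\tau)$, scaled so that $D(z,\cdot)=T$. Define

$$v=\sum_{i=a}^b v_iB_i:=-\partial_\sigma D(z,\cdot),\qquad R:=v/T .$$

The spline $v$ vanishes on $Y$, and antisymmetry of $D$ gives $v(z)=T'(z)\ne0$. Thus $R$ extends continuously to $(\alpha,\beta)\setminus\{z\}$, and $R(t)\sim1/(t-z)$ at $z$. On the first and last knot intervals of $(\alpha,\beta)$ it takes constant values, which we call $R_\alpha$ and $R_\beta$.

**Lemma 3.1.** (i) *$R$ is nonincreasing on $(\alpha,z)$ and on $(z,\beta)$, and $R_\alpha<R_\beta$.*

(ii) *If $\alpha<t_0<z<t<\beta$ and $T$ has no zero in $[t_0,z)$, then*

$$\frac{R(t)-R(t_0)}{R_\beta-R(t_0)}\le\Big(\frac{t-t_0}{t-z}\Big)^{k-1}.$$

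(iii) *There is $\rho=\rho(k)\in(0,1)$ such that*

$$R(\tau)-R_\beta\le\rho\,(R(\sigma)-R_\beta)$$

*whenever $z<\sigma<\tau<\beta$ and $[\sigma,\tau]$ contains at least $2k+1$ knots.*

**Proof.** Suppose $\alpha<\sigma<z<\tau<\beta$ and $\sigma,\tau\notin Y$. In $Y\cup\{\sigma,\tau\}$, the points to the left of $z$ have the same ranks as in $Z(T)\cup\{\sigma\}$. Those to the right have the same ranks as in $Z(T)\cup\{\tau\}$. Hence $D(\sigma,\tau)\ne0$ by Theorem 2.1(i). Moreover, wherever $D\ne0$ and neither argument is a knot, Theorem 2.4 gives

$$0\le\partial_\sigma\partial_\tau\log|D(\sigma,\tau)|\le\frac{k-1}{(\tau-\sigma)^2}. \tag{3.1}$$

(i) Since $R=-\partial_\sigma\log|D(z,\cdot)|$, monotonicity follows from (3.1). The two branches of $R$ thus have ranges $(-\infty,R_\alpha]$ and $[R_\beta,\infty)$. If these met, we could find $\sigma,\tau$ as above with $R(\sigma)=R(\tau)=:\lambda$. Then $v-\lambda T$ would vanish on $Y\cup\{\sigma,\tau\}$, and hence identically. This contradicts $v(z)\neq0$.

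(ii) The spline $D(t_0,\cdot)$ is a nonzero multiple of $(R-R(t_0))T$, since both vanish on $Y\cup\{t_0\}$. For all but finitely many $\tau\in(z,\beta)$ we therefore have

$$-\frac{R'(\tau)}{R(\tau)-R(t_0)}=\int_{t_0}^z\partial_\sigma\partial_\tau\log|D(\sigma,\tau)|\,d\sigma\le(k-1)\Big(\frac1{\tau-z}-\frac1{\tau-t_0}\Big).$$

Now integrate over $t<\tau<\beta$.

(iii) All but finitely many $\lambda>R_\beta$ are attained by $R$ at a point which is neither a knot nor in $Y$. For such $\lambda$ the spline $v-\lambda T$ is oscillating, by Lemma 2.3(ii). Its end coefficients $(R_\alpha-\lambda)c_a$ and $(R_\beta-\lambda)c_b$ are nonzero, so by alternation $(v_i-\lambda c_i)/c_i<0$ for every $i$. Letting $\lambda\downarrow R_\beta$ we deduce

$$v_i/c_i\le R_\beta,\qquad a\le i\le b. \tag{3.2}$$

Let $\Delta$ be the longest of $2k$ consecutive knot intervals in $[\sigma,\tau]$, and write $\|\cdot\|_\Delta$ for the supremum norm on $\Delta$. We claim that every spline $u=\sum u_jB_j$ satisfies

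$$\sum_j|u_j|\,\|B_j\|_\Delta\le C\|u\|_\Delta. \tag{3.3}$$

After an affine change of variable, possibly a reflection, $\Delta=[0,1]$ and the $k$ knot intervals to its left have length at most $1$. Consider the indices $j$ for which $B_j$ is nonzero on $\Delta$, and put $\Pi_j:=\prod_{l=1}^{k-1}(1+|t_{j+l}|)$. Theorem 2.1(ii) gives $|u_j|\le C\Pi_j\|u\|_\Delta$. After extending the mesh if necessary, it also gives Marsden's identity

$$(t+k+1)^{k-1}=\sum_jB_j(t)\prod_{l=1}^{k-1}(t_{j+l}+k+1),\qquad t\in\Delta .$$

Here every $t_{j+l}\ge-k$, so each product is at least $c\Pi_j$. Thus $\Pi_j\|B_j\|_\Delta\le C$, which proves (3.3).

Apply (3.3) to $u=v-R(\sigma)T$ and use (3.2):

$$(R(\sigma)-R_\beta)\|T\|_\Delta\le\sum_j|u_j|\,\|B_j\|_\Delta\le C\,(R(\sigma)-R(\tau))\|T\|_\Delta .$$

Taking $C>1$, we obtain the result with $\rho=1-1/C$. □

Now fix $t_0\in(\alpha,z)$ with $T(t_0)\neq0$. Let $w\in(z,\infty]$ be neither a knot nor a point of $Y$, and put $R(w):=R_\beta$ if $w\ge\beta$. We say that

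$$\tilde T:=\frac{R(w)-R}{R(w)-R(t_0)}\,T$$

is obtained by *moving $z$ to $w$*. By Lemma 2.3(ii), $\tilde T$ is oscillating and $Z(\tilde T)\subset Y\cup\{w\}$. (If $w\ge\beta$, apply that lemma with a point of the last knot interval, on which $\tilde T$ vanishes identically.) The support of $\tilde T$ lies in that of $T$, and $\tilde T(t_0)=T(t_0)$. Lemma 3.1(i) shows that

$$0<\tilde T/T\le1\ \text{ on }(\alpha,t_0],\qquad \tilde T/T\ge1\ \text{ on }[t_0,z),\qquad|\tilde T|\le|T|\ \text{ on }[w,\infty). \tag{3.4}$$

These moves produce the test splines we need.

**Proposition 3.2.** *There are constants $C$ and $\theta\in(0,1)$, depending only on $k$, with the following property. Let $I$ be an arch of an oscillating spline $T$, of length $\delta$. Let $t_0$ be a point in the middle third of $I$, not a knot, and suppose $T(t_0)=1$. Put $\omega(t):=\theta^{m(t)}$, where $m(t)$ counts the knots strictly between $t_0$ and $t$.*

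*Then for each $\Lambda\ge4$ there is $u\in S$ such that, with $U:=(t_0-\Lambda\delta,\,t_0+\Lambda\delta)$,*

(a) $u(t)\ge(\operatorname{dist}(t,\partial I)/\delta)^{k-1}$ *on $I$;*

(b) $0\le u\le C\Lambda^{k-2}\omega$ *on $U$;*

(c) $|u|\le C\Lambda^{-1}\omega\,|T|$ *off $U$.*

**Proof.** We first work to the right of $t_0$. Of the arch $I$ we use only that $T>0$ on $I$ and that $T$ vanishes at its right endpoint $z$. Put $y:=t_0+\Lambda\delta$. Take $\varepsilon\in(0,\delta)$ so small that $[y-\varepsilon,y)$ contains no knot and no zero of $T$. We perform three steps.

*Step 1.* Move the zeros in $(z,y-\varepsilon)$, one at a time, to distinct points of $(y-\varepsilon,y)$. Call the result $T_1$.

*Step 2.* If the support of $T_1$ does not extend beyond $z+\delta$, put $T_2:=T_1$. Otherwise $z\in Z(T_1)$, and $(z,z+\delta)$ lies in an arch, so it contains at most $k-1$ knots. Choose a knot-free interval $[z_1-\delta/(2k),z_1]\subset(z,z+\delta)$, and move $z$ to $z_1$ to obtain $T_2$.

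*Step 3.* The spline $T_2$ has at most one zero in $(t_0,y-\varepsilon]$. If there is one, move it to $\infty$. Call the result $u$.

The spline $u$ is oscillating and positive on $I$, with $u(t_0)=1$ and $0<u/T\le1$ on $(\alpha,t_0]$. Let $I'$ be its arch containing $I$. On $[t_0,y-\varepsilon]$ the spline $u$ vanishes outside $I'$, while $\omega\ge\theta^{k-1}$ on $I'$. Since $I'$ extends at least $\delta/3$ to the left of $t_0$, Corollary 2.5 gives

$$0\le u\le7^{k-1}\quad\text{on }[t_0,t_0+2\delta]. \tag{3.5}$$

We claim that (b) holds on $[t_0,y-\varepsilon]$ and (c) holds on $[y,\infty)$. If the support of $T_2$ does not extend beyond $z+\delta$, this is immediate from (3.5).

Otherwise $z_1\in Z(T_2)$. Let $R$ and $\beta$ now refer to $T_2$ and $z_1$, and put

$$\kappa:=\frac{R-R_\beta}{R_\beta-R(t_0)},\qquad P:=(1+\kappa)T_2 .$$

Then $u=-\kappa T_2$ and $P=T_2-u$. By Lemma 3.1,

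$$1\le1+\kappa(t)\le\Big(\frac{t-t_0}{t-z_1}\Big)^{k-1},\qquad z_1<t<\beta. \tag{3.6}$$

For (c) we may suppose $y<\beta$. As $z_1-t_0\le2\delta$, (3.6) gives $\kappa(y)\le C/\Lambda$. The knots in $(t_0,y)$ lie in two arches of $T_2$, so there are at most $2k-2$ of them. Repeated use of Lemma 3.1(iii) now gives $\kappa\le C\Lambda^{-1}\omega$ on $[y,\beta)$, with $\theta:=\rho^{1/(2k+1)}$. Since $|T_2|\le|T|$ there by (3.4), we obtain (c).

For (b) it remains to consider $z_1<t\le y-\varepsilon$ with $t<\beta$. By Lemma 2.3(ii), $P$ is oscillating, and it has no zero in $(t_0,y-\varepsilon]$. It is nonzero on $[z_1,t]$. An arch can only begin at a zero or a knot, so a single arch of $P$ contains $[z_1-\delta/(2k),t]$. By Corollary 2.5 and (3.5),

$$|P(t)|\le u(z_1)\Big(1+\frac{2k(t-z_1)}\delta\Big)^{k-1}\le C\Big(\frac{t-t_0}\delta\Big)^{k-1}.$$

On the other hand, (3.6) gives

$$\frac{\kappa(t)}{1+\kappa(t)}\le1-\Big(\frac{t-z_1}{t-t_0}\Big)^{k-1}\le\frac{2(k-1)\delta}{t-t_0}.$$

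The product of the two left-hand sides is $u(t)$, so $u(t)\le C\Lambda^{k-2}$. This proves the claim.

The spline just constructed is positive on $I$ and vanishes at the left endpoint of $I$. We may therefore apply the mirror image of the construction to it. To the right of $t_0$ this multiplies it by a factor in $[0,1]$, so the estimates already obtained are preserved. The result satisfies (a) by Corollary 2.5, and it satisfies (b) and (c) except on two intervals of length $\varepsilon$ at the ends of $U$.

As $\varepsilon\downarrow0$ these splines remain bounded on a fixed subinterval of each knot interval, and hence remain bounded in $S$. Any cluster point has the required properties. □

## 4. The upper bound

The spline $s$ in (1.1) need not be oscillating. A linear programming argument allows us to replace it by one which is.

**Lemma 4.1.** *Let $\nu$ be a finite positive measure on $[t_1,t_n]$. Suppose that $s\in S$, $s(t_*)=1$ and $\int|s|\,d\nu<K$. Then there is an oscillating $T$ with $T(t_*)=1$ and $\int|T|\,d\nu<K$.*

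**Proof.** By adding a small multiple of Lebesgue measure we may assume that $\int|\cdot|\,d\nu$ is a norm on $S$. Its unit ball is equicontinuous. The norm is therefore approximated, within a factor arbitrarily close to $1$, by finite sums $\sum_j\nu_j|T(y_j)|$ with $\nu_j>0$ and no $y_j$ a knot. It suffices to show that such a sum has an oscillating minimizer subject to $T(t_*)=1$.

Take any minimizer $T_0$, and choose signs $\epsilon_j=\pm1$ with $\epsilon_jT_0(y_j)\ge0$. On the polyhedron

$$\{T\in S\mid T(t_*)=1,\ \epsilon_jT(y_j)\ge0\text{ for all }j\}$$

the objective is linear. The polyhedron contains no line, so the minimum is attained at a vertex. There $N-1$ independent conditions $T(y_j)=0$ hold, and Lemma 2.3(ii) applies. □

**Proof of Theorem 1.1(i).** Write $x:=\bar x$, $r:=r^*$ and $\eta:=1/(q(k-1))$, so that $0\le\eta<1$ and

$$r=p(1-\eta)+1/(k-1).$$

Suppose first that $g>0$ almost everywhere, so that (1.1) holds. Since $\int|s|x=\int sx=\int sg$,

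$$\int|s|(x+g)=2\int s^+g\le2\|x\|_p^{p-1}\|g\|_p\le2\|g\|_p^p .$$

Let $\Delta_i:=(t_i,t_{i+1})$, let $\omega_i$ equal $\theta^{|i-j|}$ on $\Delta_j$, and set

$$e_i:=\int\omega_i|s|(x+g),\qquad G_i:=\|\omega_i^{1/q}g\|_q .$$

Then $\sum_ie_i\le C\|g\|_p^p$, and the $\ell^q$ norm of $(G_i)$ is at most $C\|g\|_q$. By Hölder's inequality, (1.2) will follow from the local estimate

$$\int_{\Delta_i}x^r\le C\,e_i^{1-\eta}G_i^{1/(k-1)}. \tag{4.1}$$

We may assume that $\Delta_i\cap\{s>0\}$ is nonempty. This set has at most $k$ components. Take one on which the integral of $x^r$ is largest, let $2M$ be the supremum of $s$ there, and put $H:=M^{1/(p-1)}$. By Markov's inequality for polynomials, $s\ge M$ on a closed interval $A$ occupying a fixed proportion of this component. Hence

$$\int_{\Delta_i}x^r\le CH^r|A|. \tag{4.2}$$

Let $J$ be the component of $\{s>M/16\}$ containing $A$. Let $\nu$ have density $\omega_i(x+g)$, together with an atom of mass $4e_i/M$ at each endpoint of $J$. Then $\int|s|\,d\nu=3e_i/2$. Applying Lemma 4.1 to $s/s(t_*)$ for some $t_*\in A$, we obtain an oscillating $T$ with

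$$\max_A|T|\ge1,\qquad|T|<\tfrac12\ \text{ on }\partial J,\qquad\int\omega_i|T|(x+g)<2e_i/M. \tag{4.3}$$

Let $t'$ maximize $|T|$ on $A$. Let $I$ be the arch containing $t'$, and $\delta$ its length. Markov's inequality on $A$ gives $\delta\ge c|A|$.

Suppose an endpoint $y$ of $J$ lies in $I$. By Corollary 2.5 and (4.3), the endpoint of $I$ on that side is at distance at most

$$\frac{|y-t'|}{1-2^{-1/(k-1)}}\le2k|y-t'|$$

from $t'$. In all cases, therefore, $|I\cap J|\ge\delta/(2k)$. On $I\cap J$ we have $s\ge cM$, $x\ge cH$ and $\omega_i\ge\theta^{k-1}$, so

$$MH\delta\le Ce_i. \tag{4.4}$$

Choose $t_0$, not a knot, in the middle third of $I$. Corollary 2.5 gives $|T(t_0)|\ge3^{1-k}$. For $\Lambda\ge4$ let $u$ and $U$ be given by Proposition 3.2, applied to $T/T(t_0)$. At most $k-1$ knots separate $t_0$ from $t'$, so $\omega\le C\omega_i$.

Use (a) on the middle half of $I\cap J$, and then the constraint $\int u(x-g)=0$. Since $u\ge0$ on $U$, we find

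$$cH\delta\le\int_Uux\le\int_Uug+\int_{U^c}|u|(x+g).$$

By (b), (c), (4.3) and Hölder's inequality,

$$H\delta\le C\Lambda^{k-1-1/q}\,\delta^{1-1/q}\,G_i+\frac{Ce_i}{\Lambda M}. \tag{4.5}$$

In view of (4.4) we may enlarge $C$ so that (4.5) holds for every $\Lambda>0$. Choose $\Lambda$ so that the first term on the right equals $H\delta/2$. As $k-1-1/q=(k-1)(1-\eta)>0$, this gives

$$\Lambda^{1-\eta}=c\,\delta^{\eta}(H/G_i)^{1/(k-1)}\qquad\text{and}\qquad H^p\delta\Lambda\le Ce_i .$$

Raising the last inequality to the power $1-\eta$ yields $H^r\delta\le Ce_i^{1-\eta}G_i^{1/(k-1)}$. With (4.2), this proves (4.1), and hence (1.2).

For general $g$, let $x_\varepsilon$ solve (MP) for $g+\varepsilon$. Then $\|x_\varepsilon\|_p\le\|\bar x+\varepsilon\|_p$, and $x_\varepsilon$ remains bounded in $L^r$ as $\varepsilon\downarrow0$. Any weak cluster point is feasible for the original problem and has $L^p$ norm at most $\|\bar x\|_p$, so it equals $\bar x$. Weak lower semicontinuity now gives (1.2).

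Finally, (1.3) follows from (1.2) and $\|\bar x\|_p\le\|g\|_p$ by Hölder's inequality. □

**Corollary 4.2.** *Let $k\ge2$, $1<p<q\le\infty$ and $0\le g\in L^q[0,1]$. Along any sequence of meshes with $t_1=0$, $t_n=1$ and largest gap tending to zero, $\bar x\to g$ in $L^r$ for $1\le r<r^*$.*

**Proof.** Every continuous function with compact support in $(0,1)$ is a uniform limit of splines from the corresponding spaces $S$. Since $\|\bar x\|_p\le\|g\|_p$, it follows that $\bar x\to g$ weakly in $L^p$, and then in norm by uniform convexity. Now interpolate with (1.2). □

## 5. Sharpness of the exponent

The extremal example uses three B-splines. It has a spike at one end of the interval which can be flattened at a bounded cost to the middle moment. That cost is recovered at the other end.

**Proof of Theorem 1.1(ii).** The function $\sigma(t):=t_+^{k-1}-2^{k-1}(t-1)_+^{k-1}$ is positive on $(0,2)$ and negative beyond. Put $\psi:=(\sigma^+)^{1/(p-1)}$. For large $H$, and a small constant $c_0$ to be fixed below, set

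$$M:=H^{p-1},\qquad\Lambda:=2H^{(1-p/q)/(k-1)},\qquad\delta:=c_0H^{-p}\Lambda^{-1}.$$

Take the $k+3$ knots $0,\ \delta,\ 3,4,\dots,k+1,\ \ell-1,\ \ell$, where $\ell>k+3$. Products below run over $j=3,\dots,k+1$.

On $[0,3]$ we can write $M\sigma(t/\delta)=c_1B_1+c_2B_2$, and on $[k+1,\ell]$ we can write $\sigma(\ell-t)=c_2'B_2+c_3B_3$. By Theorem 2.1(ii),

$$c_2=M\delta^{1-k}\Big(\prod j-\prod2(j-\delta)\Big),\qquad c_2'=\prod(\ell-j)-\prod2(\ell-1-j).$$

Thus $c_2\to-\infty$ as $H\to\infty$, and $c_2'\to-\infty$ as $\ell\to\infty$. For large $H$ we may choose $\ell$ so that $c_2'=c_2$, and then $\ell\to\infty$ with $H$.

The spline $s:=c_1B_1+c_2B_2+c_3B_3$ changes sign at $2\delta$ and $\ell-2$, and by Theorem 2.1(iii) nowhere else. Consequently

$$x(t):=(s^+(t))^{1/(p-1)}=H\psi(t/\delta)+\psi(\ell-t)$$

solves (MP) for any $g$ with the same moments. The B-splines are linearly independent on a compact subset of $\{x>0\}$. We may add a small constant to $x$ and correct the moments on that subset, so the constraint qualification holds.

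We now construct $g$. On $[0,3]$ we have $c_1B_1(t)=M\varphi(t/\delta)$, where

$$\varphi(\tau)=\tau^{k-1}-\lambda(\tau-1)_+^{k-1},\qquad\lambda=\prod\frac j{j-\delta}=1+O(\delta).$$

Since $\delta\Lambda\to0$, for large $H$ we have $\varphi(\tau)\ge\frac12\tau^{k-2}$ on $[\Lambda,2\Lambda]$. Replace the spike $H\psi(t/\delta)$ by a constant $\gamma$ on $[\Lambda\delta,2\Lambda\delta]$, chosen to preserve the moment against $B_1$. Then

$$0<\gamma\le CH\Lambda^{1-k}\le CH^{p/q}.$$

Let $d$ be the resulting increase in the moment against $|c_2|B_2$. On $[0,3]$ this function equals $c_1B_1-s$. We have removed mass where $s\ge0$ and added mass where $s\le0$, so $d\ge0$. Also

$$d\le CM\gamma\delta\Lambda^k\le CH^p\delta\Lambda=Cc_0 .$$

On $[\ell-2,\ell-1]$ we have $|c_2|B_2=(2^{k-1}-1+o(1))(\ell-1-t)^{k-1}$. The integral $d_0$ of $x|c_2|B_2$ over this interval is therefore bounded away from zero. Fix $c_0$ so that $d\le d_0$, and multiply $x$ on this interval by $1-d/d_0$. This restores the second moment.

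Finally, restore the third moment by adding a nonnegative constant on $[\ell-1,\ell]$, where only $B_3$ is nonzero. This constant is bounded, because $c_3B_3=(\ell-t)^{k-1}$ there and $c_3B_3\le2^{k-1}$ on $[\ell-2,\ell-1]$.

The resulting function $g\ge0$ has the moments of $x$. It is at most $C$ on $[\ell-2,\ell]$, at most $CH^{p/q}$ on a set of measure $c_0H^{-p}$, and zero elsewhere. Hence $\|g\|_p+\|g\|_q\le C$. However, $\|x\|_\infty\ge H$, and for finite $r>r^*$,

$$\int x^r\ge H^r\delta\int_0^2\psi^r=\tfrac12c_0H^{r-r^*}\int_0^2\psi^r\to\infty. \qquad\square$$

## 6. Regular meshes

The meshes just used are very uneven, and one may ask whether the supremum norm bound returns when they are excluded. Borwein and Lewis (1992, Lemma 7.17) show that for $k=2$ the moments of strictly positive functions fill the open orthant, and they point out that their argument does not extend to $k\ge3$. The same division appears here.

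**Theorem 6.1.** *Let $k=2$ and $1<p<\infty$. If adjacent knot intervals differ in length by a factor of at most $\mu\ge1$, then $\|\bar x\|_\infty\le C(p)\,\mu\,\|g\|_\infty$ for all $0\le g\in L^\infty$.*

**Proof.** By the limiting argument of Section 4 we may assume that $g>0$, so that (1.1) holds. Put $\gamma:=\|g\|_\infty$ and $H:=\|\bar x\|_\infty$. Let $s$ attain its maximum $M$ at $t_i$, and let $B$ be the hat function at $t_i$.

Let $\Delta$ be either knot interval adjacent to $t_i$. Denote its length by $h$, and the length of $\Delta\cap\{s>0\}$ by $\delta$. Then $\int_\Delta\bar xB\ge cH\delta$. If $\delta=h$, clearly $\int_\Delta g\le\gamma\delta$.

Otherwise $s<0$ at the other endpoint $t'$ of $\Delta$, and the hat function $\hat B$ at $t'$ belongs to $S$. On its support $s\le M(1-\hat B)+s(t')\hat B$, with equality on $\Delta$. Hence $\bar x$ is positive there only where $\hat B<\delta/h$, which is a set of measure at most $2\mu\delta$. Since $0\le g\le\gamma$,

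$$\frac1{2\gamma}\Big(\int_\Delta g\Big)^2\le\int_\Delta g(t)|t-t_i|\,dt\le h\int g\hat B=h\int\bar x\hat B\le2\mu H\delta^2 .$$

In both cases $\int_\Delta g\le(\gamma+2\sqrt{\mu\gamma H})\,\delta$. Add over the two intervals and use $\int\bar xB=\int gB$. This gives $cH\le\gamma+2\sqrt{\mu\gamma H}$, and the result follows. □

**Theorem 6.2.** *Let $k\ge3$ and $1<p<\infty$, and fix any mesh of $k+4$ knots, for example a uniform one. Then $\|\bar x\|_\infty$ is unbounded over the functions $0\le g\le2$.*

**Proof.** Fix $H>0$, put $M:=H^{p-1}$, and take $\tau\in(t_k,t_{k+1})$. By Theorem 2.1(i) there is $v\in\operatorname{span}\{B_1,B_2,B_3\}$ with $v(\tau)=v'(\tau)=0$ and $v''(\tau)=2$, and $v$ is positive elsewhere in $(t_1,t_{k+3})$. On $[t_{k+2},t_{k+3}]$ we have $v=a(t_{k+3}-t)^{k-1}$ with $a>0$. When $k=3$ the coefficient of $B_3$ in $v$ is $(t_4-\tau)(t_5-\tau)$, so $a\to0$ as $\tau\uparrow t_4$.

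Choose $w_0,w_1\in\operatorname{span}\{B_1,B_2\}$ whose value and derivative at $\tau$ are $(1,0)$ and $(0,1)$ respectively. Then $w_0,w_1,v,B_4$ form a basis of $S$. Define

$$s:=B_4+(M-B_4(\tau))w_0-Lv,\qquad x:=(s^+)^{1/(p-1)},$$

and let $L\to\infty$ with everything else fixed. For large $L$ the function $x$ consists of a spike $x_0$ of width $O(L^{-1/2})$ about $\tau$, and a part bounded by $1$ on $E\cup[t_{k+3},t_{k+4}]$. Here $E$ is an interval ending at $t_{k+3}$, with $|E|\sim(B_4(t_{k+3})/(La))^{1/(k-1)}$. Rescaling $E$ shows that

$$\int_Exv\sim c'L^{-1}(La)^{-1/(k-1)},$$

where $c'>0$ may depend on the mesh but not on $\tau$.

We have $s(\tau+yL^{-1/2})\to M-y^2$ locally uniformly. Thus $m:=\int x_0$ is asymptotic to a positive multiple of $L^{-1/2}$, while $\int x_0w_0\sim m$ and $\int x_0w_1=o(m^2)$. These two moments are therefore matched by a function

$$g_0(t)=\big(\lambda_0+\lambda_1(t-\tau)/m\big)\,\chi_{[\tau-m,\tau+m]}(t)$$

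with $\lambda_0\to\frac12$ and $\lambda_1\to0$. For large $L$, the discrepancy $d:=\int(g_0-x_0)v$ satisfies $|d|\le C'L^{-3/2}$, where $C'$ depends only on $H$ and $p$. Hence $\varepsilon:=d/\int_Exv$ satisfies

$$|\varepsilon|\le2(C'/c')\,L^{-1/2}(La)^{1/(k-1)} .$$

For $k\ge4$ this tends to zero. For $k=3$ it is at most $1$, provided $\tau$ was chosen close enough to $t_4$.

Let $g$ equal $g_0$ near $\tau$, $(1-\varepsilon)x$ on $E$, $(1+\lambda)x$ on $[t_{k+3},t_{k+4}]$, and zero elsewhere. For any $\lambda$, its moments against $w_0$, $w_1$ and $v$ agree with those of $x$. Choose $\lambda$ to match the moment against $B_4$. The other changes tend to zero in $L^1$, so $\lambda\to0$. For large $L$, then, $0\le g\le2$ and $\bar x=x$, while $x(\tau)=H$. Since $H$ was arbitrary, the result follows. □
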